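# Exact Consensus Rates in Models for Opinion Dynamics with Generalized-Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** In generalized-bias opinion models, agents reweight their contacts by factors that depend on the current opinions and may vanish at agreement. Such agents are known to reach consensus on strongly connected graphs. This paper determines how fast they do so on every rooted graph, assuming that self-weights are bounded below and that each factor is comparable to a power of the disagreement. The power may depend on the edge and on the sign of the disagreement. Every run then converges either at least exponentially or at the exact order $t^{-1/\rho}$, where $\rho$ lies in an explicit finite set. If this set has a positive element, its largest element is attained from an open set of initial opinions. The factors may be discontinuous, time-dependent, and asynchronous with bounded gaps. An explicit upper bound is also given for arbitrary generalized biases. For factors bounded below by a power, its exponent is optimal on every connected graph with reciprocal edges.

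**Keywords:** Social Networks, Cognitive Bias, Consensus, Convergence Rate, Intergroup Bias

## 1 Introduction

Users of a social network revise their opinions as they hear those of others. Models of social learning ask whether this process ends in agreement, and how long it takes. The second question matters because a community that agrees only after a very long time is, in practice, polarized.

In the DeGroot model [8], each agent repeatedly averages the opinions of its contacts in an *influence graph*. Strong connectivity and positive self-influence give consensus at an exponential rate. Alvim et al. [2] added biases that depend on disagreement. Paz, Rocha, Tobón, and Valencia [15] then introduced *generalized-bias models*, in which each influence is multiplied by a continuous *bias factor* depending on the whole opinion state. Their main theorem states that strong connectivity still gives consensus.

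That theorem, however, gives no rate. A bias factor only has to be positive when the two agents disagree, so influence may fade as consensus approaches. The update matrices can then tend to the identity, and no uniform spectral gap is available. General theorems on nonlinear averaging [12,13], and recent criteria for changing or decaying influence [6,14], give conditions for consensus but do not determine its speed in this situation.

This paper determines the speed when each factor is comparable to a power of the disagreement and self-weights are bounded below. The graph may be any rooted directed graph. Each edge has two powers of its own, one for each sign of the disagreement. Within constant multiples of these powers the factors are arbitrary, and edges may also be silent for bounded periods. A finite recursion assigns a *resistance* to each pair of opposing groups. It is shown that the spread of opinions in **every** run either decays at least exponentially or has the exact order $t^{-1/\rho}$ for one of the positive resistances $\rho$. The largest resistance, when positive, is attained in every such model.

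Furthermore, an explicit bound is proved for all generalized-bias models. If the factors are at least a constant times the $p$-th power of the disagreement, with $p>0$, then $N$ strongly connected agents agree to within $\varepsilon$ after
$$O\big(\varepsilon^{\,1-(p+1)^{\lfloor N/2\rfloor}}\big)$$
steps. The exponent is attained for every $N\ge2$ and $p>0$. A case study shows that making a few agents more receptive to their own group can raise the consensus time from order $\varepsilon^{-2}$ to order $\varepsilon^{-26}$.

## 2 Preliminaries

This section fixes the notation. The set of agents is $A=\{1,\dots,N\}$, with $N\ge 2$. Times are non-negative integers. The *spread* of $\mathbf x\in\mathbb R^N$ is $\Delta(\mathbf x)=\max_i x_i-\min_i x_i$. Inequalities between vectors are entrywise, $\mathbf 1$ is the all-ones vector, and $s_+=\max\{s,0\}$. For $0<D<1$, the expression $D^{-\infty}$ means $\infty$.

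For a directed graph $G$ on $A$, let $\operatorname{dist}(j,i)$ be the length of a shortest path from $j$ to $i$. The graph is *rooted* if some agent has a path to every agent. It is *reciprocal* if the reverse of each edge is also an edge, possibly of a different weight. For rooted $G$, put
$$k(G)=\max_{a,b\in A}\ \min_{r\in A}\ \max\{\operatorname{dist}(r,a),\operatorname{dist}(r,b)\}.$$
This is the *scrambling index* [1] of $G$ with all loops added.

If $G$ is strongly connected, at least $\min\{N,m+1\}$ agents $r$ satisfy $\operatorname{dist}(r,a)\le m$. Hence $k(G)\le\lfloor N/2\rfloor$. If $G$ is connected and reciprocal, $k(G)$ is half its diameter, rounded up. In particular, a reciprocal path has $k(G)=\lfloor N/2\rfloor$.

## 3 Generalized-bias Opinion Models and Their Runs

This section recalls the model of [15], extends it, and defines the exponents that govern consensus.

An *influence graph* is a directed graph $G=(A,E,I)$ with weights $I_{j,i}\in[0,1]$, where $I_{j,i}>0$ iff $(j,i)\in E$. Let $A_i$ be the set of agents $j\ne i$ with $I_{j,i}>0$. For $j\in A_i$, the normalized influence is $\overline{I_{j,i}}=I_{j,i}/\sum_{l\in A}I_{l,i}$. The least of these numbers is denoted by $w$. Loops affect only the normalization, and "edge" means an edge between distinct agents.

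### 3.1 Generalized-bias Update

**Definition 1 ([15]).** A *generalized-bias update* is a map on $[0,1]^N$ of the form
$$\mu_G(\mathbf x)_i=x_i+\sum_{j\in A_i}\overline{I_{j,i}}\,\alpha_{i,j}(\mathbf x)(x_j-x_i),$$
where the *bias factors* $\alpha_{i,j}:[0,1]^N\to[0,1]$ satisfy:

1. each $\alpha_{i,j}$ is continuous;
2. $\alpha_{i,j}(\mathbf x)>0$ whenever $x_i\neq x_j$;
3. $\sum_{j\in A_i}\overline{I_{j,i}}\,\alpha_{i,j}(\mathbf x)<1$ for all $i$ and $\mathbf x$.

A *generalized-bias model* iterates such a map from an initial state $\mathbf x^0$.

In [15], the third condition is ensured by asking that some factor of each agent be less than 1. The agents *converge to consensus* if all their opinions have the same limit.

**Theorem 1 ([15]).** *In a generalized-bias model on a strongly connected graph, the agents converge to consensus.*

This theorem is not used below. It follows from Theorem 2.

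### 3.2 Updates with Changing Bias Factors

Fix $\eta\in(0,1]$ and an integer $B\ge1$.

**Definition 2.** A *run* on $G$ is a sequence of states $\mathbf x^t\in[0,1]^N$, together with numbers $\alpha^t_{i,j}\in[0,1]$, such that
$$x_i^{t+1}=a^t_{i,i}x_i^t+\sum_{j\in A_i}a^t_{i,j}x_j^t,\qquad a^t_{i,j}=\overline{I_{j,i}}\,\alpha^t_{i,j},\qquad a^t_{i,i}=1-\sum_{j\in A_i}a^t_{i,j}\ge\eta. \tag{1}$$
Let $\phi:[0,1]\to[0,1]$ be non-decreasing and positive on $(0,1]$. The run is *$\phi$-receptive* if each edge $(j,i)$ satisfies $\alpha^t_{i,j}\ge\phi(|x^t_j-x^t_i|)$ at least once in any $B$ consecutive times.

Write $\Delta^t=\Delta(\mathbf x^t)$. Along a run, the largest opinion never increases and the smallest never decreases. Thus $\Delta^t$ is non-increasing, and consensus is equivalent to $\Delta^t\to0$.

Every generalized-bias model gives a $\phi$-receptive run with $B=1$. Compactness provides $\eta>0$, and it also shows that
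$$\phi(s)=\min\{\alpha_{i,j}(\mathbf x): i\in A,\ j\in A_i,\ |x_j-x_i|\ge s\}$$
is positive for $s>0$.

Exact rates require two-sided information on the factors. Assign to each edge $(j,i)$ two real numbers $p^+_{i,j},p^-_{i,j}\ge0$, and denote the whole assignment by $\mathbf p$. Let
$$\omega_{i,j}(d)=d^{\,p^+_{i,j}}\quad(d>0),\qquad \omega_{i,j}(d)=|d|^{\,p^-_{i,j}}\quad(d<0).$$
Fix $\Lambda\ge1$.

**Definition 3.** A run *has orders* $\mathbf p$ if the following hold for each edge $(j,i)$, with $d^t=x^t_j-x^t_i$:

1. $\alpha^t_{i,j}\le\Lambda\,\omega_{i,j}(d^t)$ whenever $d^t\ne0$;
2. the edge is *active* at least once in any $B$ consecutive times, meaning that $d^t=0$ or $\alpha^t_{i,j}\ge\Lambda^{-1}\omega_{i,j}(d^t)$.

This covers all generalized-bias models with $\alpha_{i,j}(\mathbf x)=|x_j-x_i|^{p_{i,j}}b_{i,j}(\mathbf x)$, where the $b_{i,j}$ are arbitrary positive continuous functions. Order zero describes a factor that does not vanish. Asynchronous and hybrid updates with bounded gaps are covered by setting $\alpha^t_{i,j}=0$ on unused edges. Neither monotonicity nor symmetry is assumed.

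If $\bar p$ is the largest order, such a run is $\phi$-receptive with $\phi(0)=0$ and $\phi(s)=\Lambda^{-1}s^{\bar p}$ for $s>0$.

### 3.3 Resistance of a Group

Put $q^\pm_{i,j}=1+p^\pm_{i,j}$. Let $\sigma=(i_1,\dots,i_n)$ be an ordering of a non-empty set $S\subseteq A$, and let $S_m=\{i_1,\dots,i_m\}$. Given $\theta\ge0$, define $f_1,e_1,\dots,f_n,e_n$ in this order by
$$f_m=\min\Big(\{1+\theta\}\cup\big\{q^+_{i_m,i_l}\,e_r:\ l\le r<m,\ i_l\in A_{i_m}\big\}\Big), \tag{2}$$
$$e_m=\max\Big(\{1\}\cup\big\{f_l/q^-_{i_l,j}:\ l\le m,\ j\in A_{i_l}\setminus S_m\big\}\Big). \tag{3}$$

Intuitively, the members of $S$ are listed by decreasing opinion, the spread has order $D$, and the group may sink at speed $D^{1+\theta}$. Then $D^{f_m}$ is the largest downward pull that $i_m$ can withstand with help from those above it. The largest sustainable gap just below $i_m$ is $D^{e_m}$. The group can keep its distance from the other agents when $e_n=1$.

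**Definition 4.** Let $\rho(\sigma)=\sup\{\theta\ge0:e_n=1\}\in[0,\infty]$. The *upper resistance* $\rho^+(S)$ is the largest $\rho(\sigma)$ over all orderings of $S$. The *lower resistance* $\rho^-(S)$ is defined in the same way, with $p^+$ and $p^-$ exchanged. Finally,
$$\rho(S,S')=\min\{\rho^+(S),\rho^-(S')\},\qquad \mathcal R=\{\rho(S,S'):S,S'\text{ disjoint and non-empty}\},\qquad \rho^*=\max\mathcal R .$$

As a function of $\theta$, the number $e_n$ is continuous, non-decreasing, and piecewise linear with finitely many pieces. It equals 1 at $\theta=0$. Hence there is $c_1>0$, depending only on $G$ and $\mathbf p$, such that
$$e_n=1\ \text{ if }\theta\le\rho(\sigma),\qquad e_n-1\ge c_1\min\{1,\theta-\rho(\sigma)\}\ \text{ if }\theta>\rho(\sigma). \tag{4}$$
Since $f_l\le1+\theta$, it also holds that
$$\rho^+(S)\ge\min\{p^-_{i,j}:i\in S,\ j\in A_i\setminus S\}, \tag{5}$$
where $\min\emptyset=\infty$.

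If $G$ is rooted, then $\rho^*<\infty$. Indeed, one of any two disjoint sets misses a given root. Every non-empty subset of that set has an entering edge. By induction, all its $f_m$ and $e_m$ tend to infinity with $\theta$.

## 4 Consensus Rates and Optimality

This section first gives a bound valid for all generalized-bias models. It then presents the main result, which gives exact rates, and uses it to show that the first bound has the best possible exponent.

**Theorem 2 (Uniform Bound).** *Let $G$ be rooted and $k=k(G)$. Put $\gamma=w\eta^{2B}/2$ and $\psi(s)=\gamma s\,\phi(\gamma s)$. Every $\phi$-receptive run satisfies*
$$\Delta^{t+kB}\le\Delta^t-\psi^{\circ k}(\Delta^t/2)\qquad\text{for all }t,$$
*where $\psi^{\circ k}$ is the $k$-fold iterate of $\psi$. In particular, the agents converge to consensus. If $\phi(s)=\lambda s^p$ with $\lambda,p>0$, then $\Delta^t=O\big(t^{-1/((p+1)^k-1)}\big)$, uniformly over these runs.*

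Rootedness cannot be dropped. Without it, two disjoint groups receive no outside influence and can stay at 0 and 1.

The next three lemmas concern runs with orders $\mathbf p$. Their constants depend only on the *data* $(G,\mathbf p,\eta,B,\Lambda)$, and on $\varepsilon$ where it appears. The first says that a group holds its position for as long as its resistance predicts.

**Lemma 1.** *There is $c_0\in(0,1)$ with the following property. If $S\neq\emptyset$, $0<h\le c_0$, and $x_i^0\ge h$ for all $i\in S$, then*
$$\min_{i\in S}x_i^t\ge c_0h\quad\text{and}\quad\max_{i\in S}x_i^t\ge\tfrac78h\qquad\text{for all }t\le c_0h^{-\rho^+(S)}.$$

The second is a partial converse: an opinion that is high at a late time belongs to a resistant group.

**Lemma 2.** *For each $\varepsilon\in(0,1]$ there are $c,D_0\in(0,1)$ with the following property. Let $0<D\le D_0$ and $\mathbf x^0\in[0,D]^N$. Let $1\le T\le t$ be integers, $b\ge0$, and $x_i^t\ge b+\varepsilon D$. Then there is a set $S\ni i$ such that:*

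1. *$D^{-\rho^+(S)}\ge cT$;*
2. *each $j\in S$ satisfies $x_j^{s_j}\ge b+\varepsilon D/N$ at some time $s_j$ with $|s_j-t|\le T/2$.*

The members of this group may be high at different times, whereas Lemma 1 needs them to be high together. This is the main difficulty, since disagreement can travel around a directed graph. The third lemma resolves it.

**Lemma 3.** *For each $\varepsilon\in(0,1]$ there are $\varepsilon',D_0\in(0,1)$ with the following property. If $0<D\le D_0$, $\mathbf x^0\in[0,D]^N$, and $x_i^t\ge\varepsilon D$, then $x_i^s\ge\varepsilon'D$ for all $t\le s\le3t$.*

Note that $\varepsilon'$ depends on neither $t$ nor $D$.

**Theorem 3 (Exact Consensus Rates).** *Let $G$ be rooted. There are $c,C>0$, depending only on the data, such that the following hold.*

1. *Every run with orders $\mathbf p$ satisfies one of two alternatives. Either $\Delta^t\le C\exp(-ct)$ for all $t$, or there is a positive $\rho\in\mathcal R$ with*
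$$c\,t^{-1/\rho}\le\Delta^t\le C\,t^{-1/\rho}\qquad\text{for all sufficiently large }t.$$
2. *Suppose $\rho^*>0$. Every run with orders $\mathbf p$ satisfies $\Delta^t\le Ct^{-1/\rho^*}$ for all $t\ge1$. Moreover, there is a non-empty open set of initial states from which every such run satisfies the second alternative with $\rho=\rho^*$.*

Thus no run has an intermediate rate, a logarithmic correction to a power, or an oscillation between two exponents. This holds even if an adversary chooses the factors and the schedule within Definition 3.

The *consensus time* of an update is the least $t$ such that $\Delta^t\le\varepsilon$ from every initial state. If $\rho^*>0$, it is $\Theta(\varepsilon^{-\rho^*})$ as $\varepsilon\to0$ for **each** update whose runs have orders $\mathbf p$. The exponent does not depend on the values of the positive influences.

Only a tail of a run needs to have orders for its asymptotic rate to be classified. For example, consider a generalized-bias update on a rooted graph in which each $\alpha_{i,j}$ is a real-analytic function of $(x_i,x_j)$ near $[0,1]^2$. Then $\alpha_{i,j}=(x_j-x_i)^{p_{i,j}}b_{i,j}(x_i,x_j)$, where $b_{i,j}$ is analytic and $b_{i,j}(y,y)$ has finitely many zeros in $[0,1]$. Part (1) therefore applies, with constants depending on the run, unless the consensus value is one of these finitely many zeros.

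Appendix B contains the proofs of the three lemmas and of Theorems 2 and 3.

*Optimality of the Bounds.* Theorem 3 reduces questions about rates to the recursion (2)–(3). The next result uses it to identify the slowest and the fastest behavior.

**Theorem 4 (Optimality).**

1. *Let $G$ be connected and reciprocal, $k=k(G)$, and $p>0$. There is a generalized-bias update on $G$, each of whose factors is $\frac12$ or $\frac12|x_j-x_i|^p$, for which $\rho^*=(p+1)^k-1$. Hence the exponent in Theorem 2 is attained.*
2. *Let $G$ be rooted. An update whose runs have orders $\mathbf p$ fails to converge exponentially from some initial state iff there are disjoint non-empty sets $S,S'$ such that every edge entering $S$ has $p^->0$ and every edge entering $S'$ has $p^+>0$.*

*Proof.* Part (1). Let $a,b$ attain the maximum in the definition of $k$. The balls $S$ and $S'$ of radius $k-1$ around $a$ and $b$ are disjoint. For each agent $i$ in one of the balls, other than its center, choose a *parent* $j\in A_i$ one step closer to the center, and put $\alpha_{i,j}=\frac12$. Put $\alpha_{i,j}=\frac12|x_j-x_i|^p$ on all other edges. This update satisfies Definition 1.

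Let $q=p+1$ and $\theta=q^k-1$. Order $S$ by increasing distance from $a$, and call the agents at distance $d$ *layer $d$*. The following holds for $0\le d<k$:
$$f_m\le q^{k-d}\ \text{ for every index $m$ of layer $d$},\qquad e_m\le q^{k-d-1}\ \text{ for its last index}.$$
The first bound is immediate for $d=0$. For $d>0$ it follows by induction from (2), taking $i_l$ to be the parent of $i_m$ and $r$ the last index of layer $d-1$. For the second bound, an edge entering the union of layers $0,\dots,d$ ends in layer $d$ and has order $p$, so (3) applies.

Taking $d=k-1$ gives $e_n=1$, so $\rho^+(S)\ge q^k-1$. The same argument gives $\rho^-(S')\ge q^k-1$. Conversely, all factors are at least $\frac12|x_j-x_i|^p$, so Theorems 2 and 3(2) give $\rho^*\le q^k-1$.

Part (2). By Theorem 3, exponential convergence fails from some state iff $\rho^*>0$. Sets as described give $\rho^*>0$ by (5) and its counterpart for $\rho^-$.

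Conversely, suppose $\rho(S,S')>0$. Choose an ordering of $S$ and $\theta>0$ with $e_n=1$, and let $m$ be the first index with $e_m=1$. By (2), $f_l>1$ for all $l\le m$. By (3), every edge entering $S_m$ then has $q^->1$. The same argument gives the required subset of $S'$. ∎

## 5 Intergroup Bias: A Case Study

This section shows that the direction of in-group favoritism can change the consensus time drastically.

Consider six agents on the reciprocal path $1-2-3-4-5-6$, with arbitrary positive influences. The progressives $\{1,2,3\}$ have leader 1, and the conservatives $\{4,5,6\}$ have leader 6. Agent $i$ *trusts* a neighbor $j$ if $\alpha_{i,j}=\frac12$. Otherwise $\alpha_{i,j}=\frac12(x_j-x_i)^2$, so that $i$ nearly ignores small disagreements with $j$.

**Example 1 (No trust, or mutual trust).** Suppose either that nobody trusts anybody, or that agents trust exactly their neighbors in their own group. In both cases $p^+_{i,j}=p^-_{j,i}$ on every edge. By (3), each term $q^+_{i_m,i_l}e_r$ in (2) is then at least $f_l$. By induction, all $f_m$ equal $1+\theta$.

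Hence (5) is an equality, and likewise for $\rho^-$. Every proper subset has resistance at most 2, and the two groups attain this value. The consensus time is $\Theta(\varepsilon^{-2})$.

**Example 2 (Trust toward the leaders).** Suppose instead that 3 trusts 2, 2 trusts 1, 4 trusts 5, and 5 trusts 6, with no other trust. This is the update in Theorem 4(1), with $p=2$ and $k=3$. Thus $\rho^*=26$, and the consensus time is $\Theta(\varepsilon^{-26})$.

For $\sigma=(1,2,3)$ and $\theta=26$, the recursion gives
$$(f_1,e_1)=(27,9),\qquad(f_2,e_2)=(9,3),\qquad(f_3,e_3)=(3,1).$$
These values describe the slow states. When the groups are at distance $D$, agent 3 is at distance about $D^3$ from agent 2. Agent 2 is at distance about $D^9$ from the leader, who therefore moves at speed about $D^{27}$.

Each factor in Example 2 lies between the corresponding factors of the two models in Example 1. Yet consensus is far slower than in either of them.

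## 6 Concluding Remarks

This paper strengthened the consensus theorem of [15] in two ways. Theorem 2 gives an explicit bound for all generalized-bias models on rooted graphs. Theorem 3 classifies the rate of every run, and gives the exact worst-case exponent, when the factors are comparable to powers. Both allow discontinuous factors and asynchronous updates with bounded gaps.

Qualitative consensus for nonlinear averaging is well understood through the work of Moreau [13] and Lorenz and Lorenz [12]. The consensus assertion in Theorem 2 is of that known kind. Its proof adapts the usual propagation of estimates along paths; see [3] for tight estimates in the linear case. Paz et al. [14] treat changing influence, confirmation bias, and partial synchrony through a lower bound on cumulative influence. Cicolani, Continelli, and Pignotti [6] prove consensus on rooted graphs when the weights decay slowly enough in time, independently of the state. Black and Tan [5] obtain sharp decay rates for nonlinear velocity alignment, with one coupling law shared by all pairs. Here the decay is produced by the opinions themselves, and the powers vary over a directed graph. To the author's knowledge, the exponents of Definition 4 and Theorems 3 and 4 are new.

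Several ideas in the proofs have earlier sources. A hierarchy of time scales determined by orders of magnitude is familiar from perturbed Markov chains [4,9]. The penalized maximum over time in Lemma 2 is a sup-convolution, as used for viscosity solutions [7]. The rapidly decreasing coefficients in Lemma 1 are related to the weighted sums of sorted opinions in [10]. The chain of powers in Theorem 4 resembles the standard examples with large Łojasiewicz exponents [11].

Some questions remain open. Theorem 3 does not say which elements of $\mathcal R$ below $\rho^*$ occur in a given model. When only a lower bound on the factors is known, the best exponent on a fixed non-reciprocal graph is not determined here. Finally, Definition 4 ranges over all orderings, and it would be useful to know the complexity of computing $\rho^*$.

## A Comparison with a Fixed State

Three symmetries are used throughout. A tail of a run is a run with the same data. So is a translate that stays in $[0,1]^N$. The *reflection* $\mathbf 1-\mathbf x^t$ is a run with $p^+$ and $p^-$ exchanged, and hence with $\rho^+$ and $\rho^-$ exchanged.

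For $\mathbf u\in\mathbb R^N$ with $\Delta(\mathbf u)\le1$, define the upward and downward *pulls*
$$P_i(\mathbf u)=\max_{j\in A_i}\,(u_j-u_i)_+^{\,q^+_{i,j}},\qquad Q_i(\mathbf u)=\max_{j\in A_i}\,(u_i-u_j)_+^{\,q^-_{i,j}}.$$
Let $P_i^t(\mathbf u)$ and $Q_i^t(\mathbf u)$ be the same maxima over the edges active at time $t$. Empty maxima are zero. Adding a multiple of $\mathbf 1$ to $\mathbf u$ changes none of these numbers.

The updates need not preserve the order between states. The following estimate replaces that property.

**Lemma 4.** *Put $\kappa=\min\{\eta/8,\ w\Lambda^{-1}2^{-\bar p}\}$ and $K=\Lambda(3/\eta)^{\bar p}$. For a run with orders $\mathbf p$, and $\mathbf u$ with $\Delta(\mathbf u)\le1$,*
$$\mathbf x^t\ge\mathbf u\ \Longrightarrow\ x_i^{t+1}-u_i\ge\kappa(x_i^t-u_i)+\kappa P_i^t(\mathbf u)-KQ_i(\mathbf u), \tag{6}$$
$$\mathbf x^t\le\mathbf u\ \Longrightarrow\ u_i-x_i^{t+1}\ge\kappa(u_i-x_i^t)+\kappa Q_i^t(\mathbf u)-KP_i(\mathbf u). \tag{7}$$

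*Proof.* By reflection, it suffices to prove (6). Let $z=x_i^t-u_i\ge0$. By (1),
$$x_i^{t+1}-u_i=a^t_{i,i}z+\sum_{j\in A_i}a^t_{i,j}(x_j^t-u_i).$$

Consider $j$ with $d=u_i-x_j^t>0$. Then $d\le u_i-u_j$. If $d\le\eta z/2$, its term is at least $-a^t_{i,j}\eta z/2$. Otherwise $0<x_i^t-x_j^t=z+d\le3d/\eta$, and Definition 3 gives
$$a^t_{i,j}d\le\overline{I_{j,i}}\,K\,d^{\,q^-_{i,j}}\le\overline{I_{j,i}}\,KQ_i(\mathbf u).$$
Summing over $j$ and using $a^t_{i,i}\ge\eta$ yields
$$x_i^{t+1}-u_i\ge\frac{\eta z}4+\Big[\frac{\eta z}4+\sum_{j\in A_i}a^t_{i,j}(x_j^t-u_i)_+\Big]-KQ_i(\mathbf u).$$

It remains to show that the bracket is at least $\kappa P_i^t(\mathbf u)$. Take an active edge $(j,i)$ with $d=u_j-u_i\in(0,1]$. If $z\ge d/2$, then $\eta z/4\ge\kappa d^{\,q^+_{i,j}}$. Otherwise $x_j^t-x_i^t>d/2$, so
$$a^t_{i,j}(x_j^t-u_i)\ge w\Lambda^{-1}(d/2)^{p^+_{i,j}}\,d\ge\kappa d^{\,q^+_{i,j}}. \qquad ∎$$

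## B Proofs

### B.1 Theorem 2

It suffices to prove the inequality for $t=0$. Put $y_i^t=\max_l x_l^0-x_i^t\ge0$. These numbers obey the linear recursion in (1), so $y_i^{t+1}\ge\eta y_i^t$.

**Claim.** If $j\in A_i\cup\{i\}$ and $y_j^t\ge s\ge0$, then $y_i^{t+B}\ge\psi(s)$.

**Proof.** For $j=i$, use $\eta^Bs\ge\psi(s)$. For $j\in A_i$, choose $\tau\in[t,t+B)$ at which the edge satisfies the inequality in Definition 2. Put $s'=\eta^{B-1}s$, so that $y_j^\tau\ge s'$.

If $y_i^\tau\ge s'/2$, then $y_i^{\tau+1}\ge\eta s'/2$. Otherwise $|x_j^\tau-x_i^\tau|\ge s'/2$, and $y_i^{\tau+1}\ge w\,\phi(s'/2)\,s'$. In both cases $y_i^{\tau+1}\ge\frac12w\eta^Bs\,\phi(\gamma s)$. The remaining steps lose at most a factor $\eta^{B-1}$, which proves the claim.

Let $a$ and $b$ hold the largest and smallest opinions at time $kB$. Some agent $r$ has paths of length at most $k$ to both. Reflecting if necessary, assume $y_r^0\ge\Delta^0/2$. Applying the claim $k$ times gives $y_a^{kB}\ge\psi^{\circ k}(\Delta^0/2)$. The smallest opinion has not decreased, so the inequality follows.

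The function $\psi^{\circ k}$ is non-decreasing and positive on $(0,1]$. Hence $\Delta^t$ cannot have a positive limit.

Finally, let $\phi(s)=\lambda s^p$ and $\rho=(p+1)^k-1$. Then $\psi^{\circ k}(s/2)=cs^{1+\rho}$ for some $c>0$. As long as the spread is positive, convexity of $s^{-\rho}$ gives
$$(\Delta^{t+kB})^{-\rho}\ge(\Delta^t)^{-\rho}+\rho c.$$
The stated rate follows. ∎

### B.2 Lemma 1

The proof constructs a state whose pulls almost balance, and then shows that the run stays above a slowly sinking copy of it.

Put
$$\xi=\frac{\kappa^B}{NBK},\qquad\lambda_0=1,\qquad\lambda_m=\xi\lambda_{m-1}^{1+\bar p},\qquad c_0=\tfrac18\lambda_N^{2+\bar\rho},$$
where $\bar\rho\ge0$ bounds all finite resistances. Choose an ordering $\sigma=(i_1,\dots,i_n)$ of $S$ with $\rho(\sigma)=\rho^+(S)$, and a finite $\theta\in[0,\rho(\sigma)]$. Then $e_n=1$.

The function $D\mapsto\sum_{m\le n}\lambda_mD^{e_m}$ is continuous, vanishes at 0, and is at least $\lambda_ND$. It therefore equals $h$ for some $D\le h/\lambda_N<1$. Since all $e_m\ge1$, also $h\le N\xi D\le D$. Define
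$$v=D^{1+\theta},\qquad u_{i_m}=\sum_{r=m}^n\lambda_rD^{e_r},\qquad u_j=0\quad(j\notin S).$$
Then $\max_iu_i=h$, and $u_i\ge\lambda_Nh$ on $S$. Write $P_i$, $Q_i$, and $P_i^s$ for the pulls of $\mathbf u$.

**Claim 1.** $BKQ_i\le\kappa^B\max\{v,P_i\}$ for every $i$.

**Proof.** Outside $S$, $Q_i=0$. Let $i=i_m$, and let $j\in A_i$ satisfy $u_j<u_i$. The difference $u_i-u_j$ is the sum of the terms $\lambda_rD^{e_r}$ with $r\ge m$ and $j\notin S_r$. For each such $r$, (3) gives $e_r\ge f_m/q^-_{i,j}$. Since $N\lambda_m\le1$ and $q^-_{i,j}\ge1$, it follows that
$$Q_i\le N\lambda_mD^{f_m}=N\xi\,\lambda_{m-1}^{1+\bar p}D^{f_m}.$$

If $f_m=1+\theta$, the right side is at most $N\xi v$. Otherwise $f_m=q^+_{i,i_l}e_r$ for some $i_l\in A_i$ and $l\le r<m$. Then $u_{i_l}-u_i\ge\lambda_{m-1}D^{e_r}$, so $P_i\ge\lambda_{m-1}^{1+\bar p}D^{f_m}$. Thus $Q_i\le N\xi\max\{v,P_i\}$ in both cases, as claimed.

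**Claim 2.** $z_i^t:=x_i^t-u_i+vt\ge0$ for all $i$ and $t$.

**Proof.** This holds at time 0. Suppose it holds for all agents at all times $s<t$. Applying (6) to $\mathbf u-vs\mathbf 1$ gives
$$z_i^{s+1}\ge\kappa z_i^s+\kappa P_i^s-KQ_i+v\qquad(s<t). \tag{8}$$
If $KQ_i\le v$, then $z_i^t\ge0$ at once. Otherwise $i\in S$, and Claim 1 gives $BKQ_i\le\kappa^BP_i$.

If $t\ge B$, iterate (8) over the last $B$ steps. An edge attaining $P_i$ is active in one of them, so
$$z_i^t\ge\kappa^BP_i-BKQ_i\ge0.$$
If $t<B$, iterate from time 0 and use $z_i^0\ge h-u_i\ge P_i$. This gives the same bound and proves the claim.

By Claim 2, both conclusions of the lemma hold whenever $vt\le\lambda_Nh/8$. Since $v\le(h/\lambda_N)^{1+\theta}$, it is enough that
$$t\le\tfrac18\lambda_N^2(\lambda_N/h)^\theta.$$
If $\rho^+(S)$ is finite, take $\theta=\rho^+(S)$. Otherwise every $t$ is covered by a large enough $\theta$, because $h<\lambda_N$. ∎

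### B.3 Lemma 2

If $T<2B$, take $S=\{i\}$ and require $c\le1/(2B)$. Assume now that $T\ge2B$. Put $v=2D/T$, and define $\theta\ge0$ by $v=D^{1+\theta}$, that is, $D^{-\theta}=T/2$. Let
$$u_j=\max_{s\ge0}\big(x_j^s-v|s-t|\big),$$
and let $s_j$ attain the maximum. Then $0\le x_j^t\le u_j\le x_j^{s_j}\le D$. Consequently $|s_j-t|\le T/2$, and so $s_j\ge B$. Write $P_j$, $Q_j$, and $Q_j^s$ for the pulls of $\mathbf u$. Below, $C$ denotes constants that depend only on the data.

**Claim 1.** $Q_j\le C\max\{v,P_j\}$ for every $j$.

**Proof.** The numbers $z_j^s=u_j+v|s-t|-x_j^s$ are non-negative. Applying (7) to $\mathbf u+v|s-t|\mathbf 1$ gives
$$z_j^{s+1}\ge\kappa z_j^s+\kappa Q_j^s-KP_j-v.$$
Iterate over the $B$ steps preceding $s_j$. An edge attaining $Q_j$ is active in one of them, unless $Q_j=0$. Hence
$$0=z_j^{s_j}\ge\kappa^BQ_j-B(KP_j+v),$$
which proves the claim.

The interval $(b,b+\varepsilon D)$ contains $N$ disjoint open intervals of length $\varepsilon D/N$. Since $u_i\ge b+\varepsilon D$, one of them contains no entry of $\mathbf u$. Let $S$ consist of the agents whose entries lie above this interval. Then $i\in S$, and conclusion (2) holds because $x_j^{s_j}\ge u_j$.

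Let $\sigma=(i_1,\dots,i_n)$ order $S$ by non-increasing entries of $\mathbf u$. Put $g_m=u_{i_m}-u_{i_{m+1}}$ for $m<n$, and $g_n=\varepsilon D/N$. Then $g_m\le D$, and
$$u_{i_l}-u_j\ge g_m\qquad\text{whenever }l\le m\text{ and }j\notin S_m. \tag{9}$$

**Claim 2.** $\max\{v,P_{i_m}\}\le CD^{f_m}$ and $g_m\le CD^{e_m}$ for $m=1,\dots,n$.

**Proof.** Use induction on $m$, enlarging $C$ at each of the at most $N$ stages. A neighbor of $i_m$ with a larger entry is some $i_l$ with $l<m$, and
$$u_{i_l}-u_{i_m}=\sum_{l\le r<m}g_r\le C\max_{l\le r<m}D^{e_r}.$$
Raising this to the power $q^+_{i_m,i_l}$ and using (2) gives the first bound.

If $l\le m$ and $j\in A_{i_l}\setminus S_m$, then (9) and Claim 1 give
$$g_m^{\,q^-_{i_l,j}}\le Q_{i_l}\le CD^{f_l}.$$
Together with $g_m\le D$ and (3), this gives the second bound and proves the claim.

Taking $m=n$ yields $D^{e_n-1}\ge\varepsilon/(CN)$. If $\theta\le\rho(\sigma)$, then $D^{-\rho^+(S)}\ge T/2$, as required. Otherwise (4) gives
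$$D^{\,c_1\min\{1,\theta-\rho(\sigma)\}}\ge\varepsilon/(CN).$$
Choose $D_0$ with $D_0^{c_1}<\varepsilon/(CN)$. The minimum must then be $\theta-\rho(\sigma)$. Therefore
$$D^{-\rho^+(S)}\ge D^{\theta-\rho(\sigma)}D^{-\theta}\ge\big(\varepsilon/(CN)\big)^{1/c_1}\,T/2. \qquad ∎$$

### B.4 Lemma 3

The proof is an induction over time scales. Let $0=\theta_0<\theta_1<\dots<\theta_L=\infty$ list the upper resistances of all non-empty sets, together with $0$ and $\infty$. Consider the following statement.

> $H(l)$: For all $\varepsilon\in(0,1]$ and $R\ge1$ there are $\varepsilon',D_0\in(0,1)$ such that the following holds. If $0<D\le D_0$, $\mathbf x^0\in[0,D]^N$, and $x_i^t\ge\varepsilon D$, then $x_i^s\ge\varepsilon'D$ whenever $0\le s-t\le R\min\{t,D^{-\theta_l}\}$.

The lemma is $H(L)$ with $R=2$. Statement $H(0)$ holds because $x_i^s\ge\eta^{s-t}x_i^t$ and $s-t\le R$.

Assume $H(l)$ with $l<L$. Fix $\varepsilon$ and $R$, and suppose $x_i^t\ge\varepsilon D$. Let $c$ be given by Lemma 2 for $\varepsilon$, and put
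$$T=\lceil2c^{-1}D^{-\theta_l}\rceil,\qquad R_1=2c^{-1}+1.$$
Thus $T\le R_1D^{-\theta_l}$. In what follows, $D$ is small in terms of $\varepsilon$, $R$, and the data.

If $t<T$, then $Rt\le RR_1\min\{t,D^{-\theta_l}\}$. The required conclusion follows from $H(l)$ with parameters $\varepsilon$ and $RR_1$.

If $t\ge T$, apply Lemma 2 with $b=0$. The resulting set $S\ni i$ satisfies $D^{-\rho^+(S)}\ge2D^{-\theta_l}$. Hence $\rho^+(S)>\theta_l$, which means that $\rho^+(S)\ge\theta_{l+1}$.

Each $j\in S$ has $x_j^{s_j}\ge\varepsilon D/N$, where $s_j\ge T/2$ and
$$0\le t+T-s_j\le\tfrac32T\le3R_1\min\{s_j,D^{-\theta_l}\}.$$
Apply $H(l)$ with parameters $\varepsilon/N$ and $3R_1$. It gives $\varepsilon_1\in(0,1)$ such that
$$x_j^{t+T}\ge\varepsilon_1D\qquad\text{for all }j\in S.$$
Since $T\le R_1\min\{t,D^{-\theta_l}\}$, it also gives $x_i^s\ge\varepsilon_1D$ for $t\le s\le t+T$.

All members of $S$ are now high at the same time, so Lemma 1 applies from time $t+T$ with $h=\varepsilon_1D$. If $\theta_{l+1}=\infty$, one application covers all later times.

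Otherwise apply Lemma 1 repeatedly, replacing $h$ by $c_0h$ each time. As $h\le D$, $\theta_{l+1}>0$, and $D$ is small, each application covers at least
$$\lfloor c_0D^{-\theta_{l+1}}\rfloor\ge\tfrac12c_0D^{-\theta_{l+1}}$$
steps. Thus $n=\lceil2R/c_0\rceil$ applications suffice, and the conclusion holds with $\varepsilon'=c_0^n\varepsilon_1$.

Taking the smaller constants from the cases $t<T$ and $t\ge T$ proves $H(l+1)$. ∎

### B.5 Theorem 3

The proof shows that a run that is slow on one time scale contains two opposing groups that persist on a longer scale, and that this situation then recurs forever. The constants of Lemmas 1–3 are chosen to work for both the run and its reflection.

**Claim 1.** Let $0<D=\Delta^t\le c_0$. Suppose that, at time $t$, the agents of a non-empty set $S$ are within $D/8$ of the largest opinion, and those of a non-empty set $S'$ are within $D/8$ of the smallest. Then $\Delta^{t+s}\ge D/2$ for $0\le s\le c_0D^{-\rho(S,S')}$. The same conclusion holds if $D\le c_0$ and $\mathbf x^t\in[0,D]^N$ is at least $7D/8$ on $S$ and at most $D/8$ on $S'$.

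**Proof.** A translation reduces the first case to the second. Apply Lemma 1, with $h=7D/8$, to the run and to its reflection $D\mathbf 1-\mathbf x$. Since $(7/8)^2>3/4$, the largest opinion stays above $3D/4$ and the smallest stays below $D/4$ during the stated period. This proves the claim.

**Claim 2.** There are $\delta\in(0,1)$ and $c,D_0\in(0,c_0]$ with the following property. Suppose that $0<D=\Delta^t\le D_0$, that $T\ge1$ is an integer, and that $\Delta^{t+2T}\ge(1-\delta)D$. Then some $\rho\in\mathcal R$ satisfies
$$D^{-\rho}\ge cT\qquad\text{and}\qquad\Delta^{t+s}\ge D/2\quad\text{for }0\le s\le cD^{-\rho}.$$

**Proof.** Assume that $t=0$ and $\mathbf x^0\in[0,D]^N$. Let $\varepsilon'$ be given by Lemma 3 for $\varepsilon=1/8$, and put $\delta=\varepsilon'/2$.

At time $2T$, some opinion is at least $(1-\delta)D$. Apply Lemma 2 at that time, with $b=(1-2\delta)D$ and $\varepsilon=\delta$. It gives a non-empty set $S$ with $D^{-\rho^+(S)}\ge cT$. Each member of $S$ exceeds $(1-\varepsilon')D$ at some time in $[T,3T]$. The contrapositive of Lemma 3, applied to $D\mathbf 1-\mathbf x$, shows that $x_j^T>7D/8$ for every $j\in S$.

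By reflection, there is a non-empty set $S'$ with $D^{-\rho^-(S')}\ge cT$ and $x_j^T<D/8$ on $S'$. The two sets are disjoint, so $\rho=\rho(S,S')$ lies in $\mathcal R$. Claim 1 at time $T$ and the monotonicity of the spread now prove the claim.

Let $0=\rho_0<\dots<\rho_L=\rho^*$ list $\mathcal R\cup\{0\}$, and put $T_l(D)=\lceil2c^{-1}D^{-\rho_l}\rceil$. Fix $n_0$ with $(1-\delta)^{n_0}<1/2$. Choose $D_1\in(0,D_0]$ so small that
$$1+2n_0T_l(D/2)\le\tfrac12cD^{-\rho_{l+1}}\qquad\text{for all }l<L\text{ and }0<D\le D_1. \tag{10}$$
A time $t$ with $0<D=\Delta^t\le D_1$ is called:

- *$l$-slow* if $\Delta^{t+2T_l(D)}\ge(1-\delta)D$;
- a *$\rho$-plateau* if $\Delta^{t+s}\ge D/2$ for all $0\le s\le cD^{-\rho}$.

At an $l$-slow time, Claim 2 gives $\rho\in\mathcal R$ with $D^{-\rho}\ge2D^{-\rho_l}$, so that $\rho>\rho_l$. Hence no time is $L$-slow, and every $l$-slow time is a $\rho_{l+1}$-plateau.

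**Claim 3.** Suppose no time is $l$-slow. If $l=0$, then $\Delta^t\le C\exp(-c't)$. If $l>0$, then $\Delta^t\le Ct^{-1/\rho_l}$ for $t\ge1$. The constants $C,c'>0$ depend only on the data.

**Proof.** By Theorem 2, the spread falls to at most $D_1$ within a time bounded in terms of the data. Put $d_n=(1-\delta)^nD_1$. Since no time is $l$-slow, the spread lies in $(d_{n+1},d_n]$ for at most $2T_l(d_{n+1})$ steps.

Sum these bounds over all $n$ with $d_n>\varepsilon$. The number of times with $\Delta^t>\varepsilon$ is $O(1+\log(1/\varepsilon))$ if $l=0$, and $O(\varepsilon^{-\rho_l})$ if $l>0$. This proves the claim.

**Claim 4.** If $l<L$ and some time is a $\rho_{l+1}$-plateau, then
$$\Delta^t\ge\tfrac14\big(c/(2t)\big)^{1/\rho_{l+1}}\qquad\text{for all sufficiently large }t.$$

**Proof.** Write $\rho=\rho_{l+1}$. Let $t_0$ be a $\rho$-plateau, $D=\Delta^{t_0}$, and $W=cD^{-\rho}$. By (10), the times
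$$s_n=\lceil t_0+W/2\rceil+2nT_l(D/2),\qquad0\le n\le n_0,$$
lie in $[t_0+W/2,\,t_0+W]$, where the spread is between $D/2$ and $D$.

If none of them were $l$-slow, then $\Delta^{s_{n+1}}<(1-\delta)\Delta^{s_n}$ for each $n<n_0$, because $T_l$ is non-increasing. This would give $\Delta^{s_{n_0}}<D/2$, a contradiction. So one of these times is $l$-slow, and it is again a $\rho$-plateau.

Repeating the argument gives times $t_0<t_1<\cdots$ with
$$\Delta^{t_{n+1}}\ge\tfrac12\Delta^{t_n},\qquad t_{n+1}-t_n\ge\tfrac c2\,(\Delta^{t_n})^{-\rho}.$$
For $t_{n+1}\le t\le t_{n+2}$, it follows that $\Delta^t\ge\Delta^{t_n}/4$ and $t\ge\frac c2(\Delta^{t_n})^{-\rho}$. These two inequalities prove the claim.

For Part (1), let $l$ be the least index for which no time is $l$-slow. If $l=0$, Claim 3 gives the exponential bound. If $l>0$, some time is $(l-1)$-slow and hence a $\rho_l$-plateau. Claims 3 and 4 then give the two bounds with $\rho=\rho_l$.

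For Part (2), the upper bound is Claim 3 with $l=L$. Choose disjoint non-empty sets $S,S'$ with $\rho(S,S')=\rho^*$. Let $U$ consist of the states $\mathbf x\in(0,1)^N$ with $0<\Delta(\mathbf x)<D_1$ and
$$x_j>\max_ix_i-\tfrac18\Delta(\mathbf x)\quad(j\in S),\qquad x_j<\min_ix_i+\tfrac18\Delta(\mathbf x)\quad(j\in S').$$
This set is open and non-empty. By Claim 1, time 0 is a $\rho^*$-plateau for every run with orders $\mathbf p$ that starts in $U$. Claim 4 gives the matching lower bound. ∎
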